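\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\std}{{\rm Std}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\title{Optimal quantum estimators for variable-time\\ and multilevel simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean of a simulation with output \(Z\) and random running time \(\tau\) is
estimated on a quantum computer, in a query model where one black-box step of
the simulation, run forwards or backwards, has unit cost. Given a weighted
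second moment bound, \(T\) queries are shown to yield a root mean square error
of order \(1/T\), with no logarithmic factor. The optimal asymptotic constant,
in a local minimax sense, is \(\pi\sum_{t}\Pr(\tau\ge t)\std(Z\mid\tau\ge t)\).
For multilevel Monte Carlo with black-box levels of given costs and given mean
square error bounds, the optimal asymptotic constant over all quantum algorithms
is \(\pi\) times the convex hull sum of Kahal\'e, with every cost replaced by
its square. A truncated hull gives the minimax error for every budget, up to
absolute constants.
\end{abstract}

\section{Introduction}
Many simulations run for a random time. Examples include the unbiased Markov
chain estimators of \citet{JOA} and the randomized multilevel Monte Carlo
(RMLMC) estimators of \citet{McLeish} and \citet{RG}, which remove the bias from
the multilevel method (MLMC) of \citet{Giles}. On a classical computer, the
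efficiency of a simulation with output \(Z\) and running time \(\tau\) is well
understood: a budget \(T\) gives an asymptotically normal error with standard
deviation \(\sqrt{E(\tau)\var(Z)/T}\) \citep{GW}. \citet{Kahale} minimizes this
quantity over the ``coupled sum'' RMLMC estimators, and expresses the minimum
through the lower convex hull of the costs and mean square errors of the levels.

When the running time is constant, a quantum computer improves the rate
\(T^{-1/2}\) to \(T^{-1}\). This was shown by \citet{BHMT} for bounded outputs,
by \citet{Montanaro} for square-integrable outputs up to logarithmic factors,
and by \citet{KO} without these factors. Random running times are harder to
handle, because a superposition of runs must wait for its slowest member.
\citet{Amb10,Amb12} overcomes this obstacle for search and amplitude
amplification, and \citet{Jeffery} and \citet{BJY} develop general methods for
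composing variable-time subroutines. \citet{CGJ} and \citet{HM} give
relative-error estimators whose costs involve \(\sqrt{E(\tau^2)}\) and
logarithmic factors. The quantum MLMC method of \citet{An} avoids random running
times by estimating each level separately, and \citet{SWB} derandomize an RMLMC
algorithm before making it quantum.

These results leave two questions open. What is the quantum counterpart of
\(E(\tau)\var(Z)\)? And what is the best way to combine the levels of a
multilevel simulation on a quantum computer? This paper answers both questions
in the query model of \S\ref{sub:model}, where a step of the simulation is a
black-box unitary operator and known operations are free. Its contributions are
the following.
\begin{enumerate}
\item It identifies the efficiency constant of a variable-time simulation as
\[
\Gamma=\sum_{t=1}^{\infty}\Pr(\tau\ge t)\,\std(Z\mid\tau\ge t).
\]
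Given a weighted second moment bound and \(\epsilon>0\), an estimator is built
whose error is asymptotically at most \((\pi\Gamma+\epsilon)/T\) on each
simulation that obeys the bound. A matching local lower bound is proved. For a
one-step simulation, this shows that the optimal asymptotic constant in the
\(O(\std(Z)/T)\) bound of \citet{KO} is \(\pi\) in this model. Another
consequence is that, for \(p>2\), bounds on the \(p\)-th moment of \(Z\) and on
the \(r\)-th moment of \(\tau\) guarantee an \(O(1/T)\) error if and only if
\(1/p+1/r\le1\).
\item It finds the optimal asymptotic constant, over all quantum algorithms, for
multilevel simulations with given costs and given mean square error bounds. This
constant is \(\pi\) times the convex hull sum of \citet{Kahale}, taken with
\emph{squared} costs. It is approached by running a coupled sum estimator in
superposition. Thus randomizing the level, far from being an obstacle, is
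optimal.
\item It shows that a truncated hull, computable in linear time, gives the
minimax error of the same multilevel problem for every budget, up to absolute
constants. With the rates of the Milstein scheme, error \(\epsilon\) takes
\(\Theta(\epsilon^{-1}\log(1/\epsilon))\) queries. The bound of \citet{An} for
these rates is
\(O(\epsilon^{-1}(\log(1/\epsilon))^{7/2}(\log\log(1/\epsilon))^{2})\).
\end{enumerate}

The upper bounds combine the arctangent phases and the spectral moment argument
of \citet{KO} with the weighted computation histories of \citet{Jeffery}. The
identity \eqref{eq:transduction} below is a transduction in the sense of
\citet{BJY}. The centering of each step and the filtering stage, which together
yield the exact constant, appear to be new. The constant \(\pi\) in the lower
bounds is obtained by the band-limited prior method of \citet{GDWB}.

\S\ref{se:variable} introduces the model and treats general variable-time
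simulations. Multilevel simulations are studied asymptotically in
\S\ref{se:infinite}, and for a fixed budget in \S\ref{se:truncated}. Examples
are given in \S\ref{se:examples} and open questions in \S\ref{se:conc}. The
appendices hold the proofs that are not given in the text.

\section{Simulations with a random running time}\label{se:variable}
For a random variable \(X\), write \(\|X\|_p\) for its \(L^p\) norm and
\(\|X\|=\|X\|_2\). Inner products are linear in their second argument, and
\(\ii\) is the imaginary unit.

\subsection{The model}\label{sub:model}
Let \(\XX\) be a countable set of configurations with a distinguished element
\(0\), and let \(\HH=\ell^2(\XX)\). A \emph{step} is a pair \(v=(i,t)\), where
\(i\ge0\) is an input and \(t\ge1\) is a time. A \emph{program} consists of a
known \emph{description} and of an unknown unitary operator \(U_v\) on \(\HH\)
for each step \(v\). The description gives the distribution of a random input
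\(N\in\mathbb N\) and, for each \(v\), a halting set \(F_v\subseteq\XX\) and an
output function \(z_v:F_v\to\mathbb R\).

A run draws \(N\) and starts in the state \(|0\rangle\). At time
\(t=1,2,\dots\), it applies \(U_{N,t}\) and measures whether the configuration
lies in \(F_{N,t}\). If so, it measures the configuration \(x\) and stops, with
\(\tau=t\) and \(Z=z_{N,t}(x)\). Only programs with \(\tau<\infty\) a.s.\ and
\(\|Z\|<\infty\) are considered, and \(\mu\) denotes \(E(Z)\). A classical
simulation with discrete randomness becomes a program once its steps are made
reversible. The input represents the random choices made by the user, such as
the level of an RMLMC estimator, and may be constant.

A \emph{query} is a controlled application of the operator \(O\) on
\(\bigoplus_v(\HH\oplus\HH)\) that acts on the summand of index \(v\) by
\[
O(a,b)=(U_v^{-1}b,\,U_va).
\]
Thus a query executes one step, forwards or backwards, and the step and its
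direction may be in superposition, as is customary for variable-time algorithms
\citep{Amb10,Jeffery}. Note that \(O\) is unitary and \(O^2=I\). Charging the two
directions separately would at most double the query counts, and would not
affect the lower bounds. An \emph{estimator with budget \(T\)}, where \(T\) is a
positive integer, is a quantum algorithm that is given the description, makes
at most \(T\) queries, and outputs a real number \(\hat\mu_T\). Operations and
measurements that do not depend on the \(U_v\)'s are free. The \emph{error} of
the estimator is \(\|\hat\mu_T-\mu\|\).

\subsection{The optimal error}
For \(v=(i,t)\), let \(S_v=\{N=i,\tau\ge t\}\) be the event that step \(v\) is
executed, and set
\[
\Gamma=\sum_v\Pr(S_v)\,\std(Z\mid S_v)\in[0,\infty],
\]
where null events are omitted. When \(N\) is constant, this is the quantity in
the introduction. A \emph{tuning} \(\omega\) assigns a weight \(w_v>0\) and a
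center \(c_v\in\mathbb R\) to each step. Let
\begin{equation}\label{eq:tuning}
\Gamma_\omega=\frac12E\bigg(\sum_{t=1}^{\tau}
\Big(w_{N,t}+\frac{(Z-c_{N,t})^2}{w_{N,t}}\Big)\bigg)
=\frac12\sum_v\Pr(S_v)\Big(w_v+\frac{E((Z-c_v)^2\mid S_v)}{w_v}\Big).
\end{equation}
Minimizing each term shows that \(\Gamma=\inf_\omega\Gamma_\omega\).
Theorem~\ref{th:upper} assumes that a bound on \(\Gamma_\omega\) is known for
some tuning. This bound does not affect the asymptotic constant.

\begin{theorem}\label{th:upper}
Fix a description, a tuning \(\omega\) and \(K>0\), and let \(\mathcal P\) be
the set of programs with this description such that \(\Gamma_\omega\le K\).
\begin{enumerate}
\item[(i)] For every \(T\ge1\), there is an estimator with budget \(T\) such
that \(\|\hat\mu_T-\mu\|_4\le CK/T\) for all programs in \(\mathcal P\), where
\(C\) is an absolute constant.
\item[(ii)] For every \(\epsilon>0\), there is a sequence of estimators with
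budgets \(T=1,2,\dots\) such that, for each program in \(\mathcal P\),
\[
\limsup_{T\to\infty}T\|\hat\mu_T-\mu\|\le\pi\Gamma+\epsilon.
\]
\end{enumerate}
\end{theorem}

No lower bound can hold for a single program, since an estimator may guess its
mean. Theorem~\ref{th:lower} shows that \(\pi\Gamma\) cannot be improved in any
neighborhood of any distribution.

\begin{theorem}\label{th:lower}
Fix a discrete distribution of \((N,\tau,Z)\) on
\(\mathbb N\times\{1,2,\dots\}\times\mathbb R\) with \(\|Z\|<\infty\), and let
\(0<D<\Gamma\). There are programs \(P_\lambda\), \(\lambda\in\mathbb R\), with a
common description and the following properties. Under \(P_0\), the triple
\((N,\tau,Z)\) has the given distribution. Only finitely many of its atoms have a
mass that depends on \(\lambda\), and this dependence is continuous. For every
\(\lambda_0>0\) and every sequence of estimators with budgets \(T=1,2,\dots\),
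\[
\sup_{|\lambda|<\lambda_0}\limsup_{T\to\infty}T\|\hat\mu_T-\mu\|\ge\pi D,
\]
where \(\mu\) and the error are calculated under \(P_\lambda\).
\end{theorem}

If \(\Gamma_\omega<K\) under \(P_0\), then \(P_\lambda\in\mathcal P\) for small
\(\lambda\), and so the two theorems match. Corollary~\ref{co:moments} needs only
two moment bounds.

\begin{corollary}\label{co:moments}
(i) Let \(2<p\le\infty\) and \(1/p+1/r=1\). Given a description and bounds
\(\|Z\|_p\le a\) and \(\|\tau\|_r\le b\), there is an estimator with budget \(T\)
and error at most \(Cab/(T\sqrt{2-r})\).

(ii) Let \(2\le p\le\infty\) and \(r\ge1\). For every \(T\), there are two
programs with a common description, with \(\|Z\|_p\le1\) and
\(\|\tau\|_r\le2\), such that every estimator with budget \(T\) has error at least
\(\frac23(4T)^{-r(1-1/p)}\) on one of them.
\end{corollary}

The exponent \(r(1-1/p)\) is less than \(1\) exactly when \(1/p+1/r>1\). For
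bounded outputs, the error is \(O(E(\tau)/T)\). In contrast, the case \(p=2\) and
\(r=1\) shows that the classical assumptions of bounded variance and bounded
expected running time allow no quantum speedup in the worst case.

\section{Optimal multilevel estimation: the infinite support case}
\label{se:infinite}
Fix integers \(0=t_0<t_1<\cdots\) and a positive sequence \((\gamma_i:i\ge0)\)
with limit \(0\). A \emph{multilevel instance} consists of a square-integrable
random variable \(Y\), of discrete random variables \(Y_i\) such that
\begin{equation}\label{eq:class}
\|Y_{i-1}-Y\|^2\le\gamma_i\quad\text{for }i\ge0,
\end{equation}
where \(Y_{-1}=0\), and of unitary operators \(U_{i,t}\) on \(\HH\), equal to
\(I\) for \(t>t_{i+1}\). It is required that measuring
\(U_{i,t_{i+1}}\cdots U_{i,1}|0\rangle\) and applying a known read-out map yields
a copy of \((Y_0,\dots,Y_i)\). The sequences \((t_i)\) and \((\gamma_i)\) and the
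read-out maps form the description of the instance. Queries and estimators are
as in \S\ref{sub:model}, and the target is \(\mu=E(Y)\).

\subsection{The coupled sum estimator}
Let \(q_i=\Pr(N\ge i)>0\), where \(N\) is independent of the \(Y_i\)'s. The
coupled sum estimator is
\[
\bar Z=\sum_{i=0}^N\frac{Y_i-Y_{i-1}}{q_i}.
\]
By Theorem~2.1 of \citet{Kahale}, \(E(\bar Z)=E(Y)\) and
\begin{equation}\label{eq:Kahale}
\|\bar Z\|^2=\|Y\|^2+\sum_{i\ge1}\Big(\frac1{q_i}-\frac1{q_{i-1}}\Big)
\|Y_{i-1}-Y\|^2,
\end{equation}
provided that the right-hand side is finite. The same holds when \(N\) has a
largest value \(n\), with \(Y\) replaced by \(Y_n\) and the sum restricted to
\(i\le n\) \citep[\S4.1]{Kahale}.

The coupled sum estimator is a program with input \(N\) and \(\tau=t_{N+1}\). For
\(\kappa>0\), the tuning \(w_{i,t}=\kappa t_{i+1}\), \(c_{i,t}=0\) gives
\begin{equation}\label{eq:known}
\Gamma_\omega=\frac12\Big(\kappa E(\tau^2)+\frac{\|\bar Z\|^2}{\kappa}\Big),
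\qquad E(\tau^2)=\sum_{i\ge0}q_i(t_{i+1}^2-t_i^2).
\end{equation}
The minimum over \(\kappa\) is \(\sqrt{E(\tau^2)}\,\|\bar Z\|\). Choosing \(q\) is
therefore the optimization problem of \citet{Kahale}, with squared costs.

\subsection{The optimal distribution}
Set \(\vartheta_i=t_i^2\). Let \(\gamma'\) be the largest sequence with
\(\gamma'\le\gamma\) whose slopes
\[
\theta_i=\frac{\gamma'_{i+1}-\gamma'_i}{\vartheta_{i+1}-\vartheta_i}
\]
are nondecreasing, so that the points \((\vartheta_i,\gamma'_i)\) trace the lower
convex hull of the points \((\vartheta_i,\gamma_i)\). Define
\[
H=\sum_{i\ge0}\sqrt{(\gamma'_i-\gamma'_{i+1})(t_{i+1}^2-t_i^2)}
=\sum_{i\ge0}\sqrt{|\theta_i|}\,(\vartheta_{i+1}-\vartheta_i),
\qquad q^*_i=\sqrt{\theta_i/\theta_0}.
\]

\begin{theorem}\label{th:hull}
Whether \(H\) is finite or not,
\[
\inf\ \sup\ \limsup_{T\to\infty}T\|\hat\mu_T-E(Y)\|=\pi H,
\]
where the infimum is over all sequences of estimators with budgets
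\(T=1,2,\dots\), and the supremum is over all multilevel instances. If
\(H<\infty\), the infimum is approached by applying Theorem~\ref{th:upper}(ii) to
the coupled sum estimator with \(q=q^*\).
\end{theorem}

The hull of \citet{Kahale} gives the best member of a family of classical
estimators. The infimum in Theorem~\ref{th:hull} ranges over all quantum
algorithms, including biased, adaptive and nonlinear ones.

\begin{remark}
If \(H<\infty\), exact unbiasedness costs only a constant factor, by a device
that \citet{SZ} use for quantum mean estimation. Let \(\hat\mu_{2^jT}\),
\(j\ge0\), be independent estimators given by Theorem~\ref{th:upper}(i) with
\(K=H\). By \eqref{eq:Kahale}, their coupled sum with \(q_j=2^{-3j/2}\) has mean
\(E(Y)\) and standard deviation \(O(H/T)\). It makes \(O(T)\) queries on average.
\end{remark}

\section{Optimal multilevel estimation: the truncated case}\label{se:truncated}
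Fix a budget \(T\), and let \(m\) be the index with \(t_m<T\le t_{m+1}\). In this
section, \(\vartheta_i=t_i^2\) for \(i\le m\) and \(\vartheta_{m+1}=T^2\), and the
sequences \(\gamma'\), \(\theta\) and \(q^*\) refer to the lower hull of the
\(m+2\) points
\[
(t_0^2,\gamma_0),\ \dots,\ (t_m^2,\gamma_m),\ (T^2,0).
\]
Set
\[
H_T=\sum_{i=0}^m\sqrt{(\gamma'_i-\gamma'_{i+1})(\vartheta_{i+1}-\vartheta_i)}.
\]
Theorem~\ref{th:truncated} places no growth or summability condition on the costs
and errors.

\begin{theorem}\label{th:truncated}
For every \(T\ge1\),
\[
\frac{H_T}{15\,T}\le\inf\ \sup\ \|\hat\mu_T-E(Y)\|\le(2C+1)\frac{H_T}{T},
\]
where the infimum is over estimators with budget \(T\), the supremum is over
multilevel instances, and \(C\) is the constant of Theorem~\ref{th:upper}.
\end{theorem}

The upper bound is achieved as follows.
\begin{enumerate}
\item Calculate the lower hull and its slopes. This takes \(O(m+1)\) time
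\citep{Andrew}.
\item Find the smallest index \(k\) with \(\theta_k=\theta_m\). If \(k=0\), output
\(0\).
\item Otherwise, form the coupled sum estimator with \(N\le k-1\) and
\(\Pr(N\ge i)=q^*_i\) for \(i<k\). Apply Theorem~\ref{th:upper}(i) to it, with
\(K=2H_T\) and the tuning of \eqref{eq:known} for \(\kappa=2\sqrt{|\theta_0|}\).
\end{enumerate}

\section{Examples}\label{se:examples}
\begin{example}
Let \(t_i=2^i\) for \(i\ge1\) and \(\gamma_i=2^{-\beta i}\), with \(\beta>0\).
Since \(\gamma\) is decreasing,
\[
\sum_{i<m}\sqrt{(\gamma_i-\gamma_{i+1})(t_{i+1}^2-t_i^2)}\le H_T\le
\sum_{i\le m}\sqrt{\gamma_i}\,t_{i+1}.
\]
The first inequality follows from the truncated form of \eqref{eq:qstar},
summation by parts and the Cauchy--Schwarz inequality. By
Theorem~\ref{th:truncated}, the least budget that achieves error \(\epsilon\) is
\[
\Theta(\epsilon^{-1})\ \text{ if }\beta>2,\qquad
\Theta(\epsilon^{-1}\log(1/\epsilon))\ \text{ if }\beta=2,\qquad
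\Theta(\epsilon^{-2/\beta})\ \text{ if }\beta<2.
\]
The lower bounds refer to the class \eqref{eq:class}, which assumes no separate
weak error rate. The Milstein scheme with a Lipschitz payoff has \(\beta=2\) under
standard conditions. In that case, applying the bound of \citet{KO} to each level
separately gives a budget of order \(\epsilon^{-1}(\log(1/\epsilon))^{3/2}\), even
if the errors of the levels are independent and centered. The classical optimal
distribution, \(q_i\asymp2^{-3i/2}\), is replaced by \(q^*_i\asymp2^{-2i}\).
\end{example}

\begin{example}
Consider an unbiased estimator of \citet{JOA} for a finite Markov chain, with a
meeting time that has geometric tails. Both \(Z\) and \(\tau\) have moments of all
orders. Given bounds on \(\|Z\|_4\) and \(\|\tau\|_{4/3}\),
Corollary~\ref{co:moments} estimates the stationary expectation with error
\(O(1/T)\). The chain need not be reversible.
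\end{example}

\begin{example}
Let \(N\) be constant, let \(\tau=n\) with probability \(1/n\) and \(\tau=1\)
otherwise, and let \(Z\) be independent of \(\tau\) with unit variance. Then
\(\Gamma=E(\tau)<2\), whereas \(\sqrt{E(\tau^2)\var(Z)}\ge\sqrt n\). Bounds in
terms of the root mean square running time can thus be far from optimal.
\end{example}

\section{Conclusion}\label{se:conc}
In the query model studied here, the classical error
\(\sqrt{E(\tau)\var(Z)/T}\) of a simulation becomes \(\pi\Gamma/T\) on a quantum
computer, provided that a bound on some \(\Gamma_\omega\) is known. For multilevel
simulations, the convex hull that tunes the coupled sum estimator also gives,
after the costs are squared, the limit of all quantum algorithms.

Three questions remain. The constant \(\pi\) is approached for each fixed program,
and it is not shown here that the convergence is uniform over \(\mathcal P\). The
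known operations are not counted, and their gate complexity deserves study.
Finally, the lower bounds treat the steps as arbitrary unitary operators, and do
not rule out faster algorithms that exploit the structure of a particular
simulation.

\appendix
\section{Proof of Theorem~\ref{th:upper}}
If \(G\) is unitary and \(\psi\) is a unit vector, the \emph{eigenphase} of
\(\psi\) under \(G\) is a random variable \(\Phi\in(-\pi,\pi]\) such that
\(E(e^{\ii k\Phi})=\langle\psi,G^k\psi\rangle\) for all \(k\in\mathbb Z\). Let
\[
\mathcal W=\mathbb C\mathbf e\oplus\bigoplus_v(\HH\oplus\HH),
\]
where \(\mathbf e\) is a new unit vector, and extend \(O\) by
\(O\mathbf e=\mathbf e\). This extension costs one query.

Consider a program and a tuning with \(\Gamma_\omega<\infty\). The terms with
\(t=1\) in \eqref{eq:tuning} show that \(E|Z-c_{N,1}|\le\Gamma_\omega\). Hence the
known number \(\rho_0=E(c_{N,1})\) is well defined, and
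\(|\mu-\rho_0|\le\Gamma_\omega\). The next proposition turns the difference
between \(\mu\) and a guess \(\rho\) into an eigenphase.

\begin{proposition}\label{pr:walk}
Let \(\Lambda>0\). There are unitary operators \(B_\rho\) on \(\mathcal W\),
\(\rho\in\mathbb R\), that depend only on \(\rho\), \(\Lambda\), \(\omega\) and the
description, with the following properties. Let \(G_\rho=B_\rho O\) and
\(\delta=(\mu-\rho)/\Lambda\), and let \(s\) be the squared norm of the projection
of \(\mathbf e\) on the space of fixed vectors of \(G_\mu\). Then
\begin{equation}\label{eq:s}
\frac1s\le1+\frac{4\Gamma_\omega}\Lambda,\qquad\|G_\rho-G_\mu\|\le2|\delta|.
\end{equation}
Let \(\Phi\) be the eigenphase of \(\mathbf e\) under \(G_\rho\). Set
\(X=\delta\cot(\Phi/2)\) if \(\delta\ne0\), and \(X=s^{-1}\mathbf 1\{\Phi=0\}\) if
\(\delta=0\). Then \(X\) is finite a.s., and
\begin{equation}\label{eq:X}
E(X)=1,\qquad E(X^2)\le\frac1s,\qquad
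\tan(\Phi/2)=\frac\delta X\ \text{ whenever }X\ne0.
\end{equation}
\end{proposition}

\begin{proof}
\emph{The operators.} Given a nonzero vector \(\nu\) in a Hilbert space and a real
number \(\kappa\), let \(B[\nu,\kappa]\) be the unitary operator that multiplies
\(\nu\) by \((\|\nu\|^2+\ii\kappa)/(\|\nu\|^2-\ii\kappa)\) and equals \(-I\) on
\(\nu^\perp\). Comparing components along \(\nu\) and \(\nu^\perp\) shows that, for
any vectors \(u\) and \(y\),
\begin{equation}\label{eq:block}
B[\nu,\kappa](u-\ii y)=u+\ii y\iff
u=\alpha\nu\text{ and }\langle\nu,y\rangle=\kappa\alpha
\text{ for some }\alpha\in\mathbb C.
\end{equation}
Denote the basis vectors of the two copies of \(\HH\) of index \(v\) by
\(|v,\mathrm{in},x\rangle\) and \(|v,\mathrm{out},x\rangle\). For \(v=(i,t)\), let
\(v^+=(i,t+1)\). The space \(\mathcal W\) is the orthogonal sum of the following
blocks, and \(B_\rho\) is defined as \(B[\nu,\kappa]\) on each of them.
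\begin{itemize}
\item The root block is spanned by \(\mathbf e\) and all the vectors
\(|(i,1),\mathrm{in},x\rangle\). Here
\[
\nu=\mathbf e+\sum_i\sqrt{w_{i,1}\Pr(N=i)/\Lambda}\;|(i,1),\mathrm{in},0\rangle,
\qquad\kappa=(\rho_0-\rho)/\Lambda.
\]
The series converges because \(\Gamma_\omega<\infty\).
\item For each \(v\) and \(x\notin F_v\), a block is spanned by
\(|v,\mathrm{out},x\rangle\) and \(|v^+,\mathrm{in},x\rangle\). Here
\(\nu=(\sqrt{w_v},\sqrt{w_{v^+}})/\sqrt\Lambda\) and
\(\kappa=(c_{v^+}-c_v)/\Lambda\).
\item For each \(v\) and \(x\in F_v\), a block is spanned by the same two vectors.
Here \(\nu=(\sqrt{w_v},0)/\sqrt\Lambda\) and \(\kappa=(z_v(x)-c_v)/\Lambda\).
\end{itemize}
Only the root block depends on \(\rho\), through the phase
\(2\arctan(\kappa/\|\nu\|^2)\). Since \(\|\nu\|\ge1\) in that block,
\(\|G_\rho-G_\mu\|\le2|\delta|\).

\emph{A fixed vector of \(G_\mu\).} Let \(\Pi_v\) be the projection on
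\(\ell^2(F_v)\). The unnormalized states before and after step \(v\) are given by
\[
a_{i,1}=\sqrt{\Pr(N=i)}\,|0\rangle,\qquad b_v=U_va_v,\qquad
a_{v^+}=(I-\Pi_v)b_v,
\]
and \(\|a_v\|^2=\|b_v\|^2=\Pr(S_v)\). For \(v=(i,t)\), let
\(J_v:\HH\to\bigoplus_{t'\ge t}\ell^2(F_{i,t'})\) map a state after step \(v\) to
the list of its parts that halt at times \(t,t+1,\dots\), so that
\[
J_v=\Pi_v\oplus J_{v^+}U_{v^+}(I-\Pi_v).
\]
The operator \(J_v\) is a contraction, and \(\|J_vb_v\|=\|b_v\|\) because
\(\tau<\infty\) a.s. Hence \(J_v^*J_vb_v=b_v\). Let \(z\) denote multiplication by
the output functions, and set
\[
g_v=J_v^*(z-c_v)J_vb_v,\qquad h_v=U_v^{-1}g_v.
\]
Then
\begin{equation}\label{eq:g}
\|h_v\|^2=\|g_v\|^2\le E((Z-c_v)^2\mathbf 1_{S_v}),\qquad
\langle a_v,h_v\rangle=\langle b_v,g_v\rangle=E((Z-c_v)\mathbf 1_{S_v}).
\end{equation}
The recursion for \(J_v\) and the relation \(J_{v^+}^*J_{v^+}b_{v^+}=b_{v^+}\) give
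\begin{equation}\label{eq:rec}
g_v=(z_v-c_v)\Pi_vb_v+(I-\Pi_v)\big(h_{v^+}+(c_{v^+}-c_v)a_{v^+}\big).
\end{equation}
Define
\[
u=\mathbf e\oplus\bigoplus_v\sqrt{w_v/\Lambda}\,(a_v,b_v),\qquad
y=0\oplus\bigoplus_v(\Lambda w_v)^{-1/2}(-h_v,g_v).
\]
By \eqref{eq:tuning} and \eqref{eq:g},
\(\|u\|^2+\|y\|^2\le1+4\Gamma_\omega/\Lambda\). Moreover \(Ou=u\) and \(Oy=-y\), so
that \(u\) and \(y\) are orthogonal.

Take \(\rho=\mu\). In the block of index \((v,x)\), the right-hand side of
\eqref{eq:block} holds with \(\alpha=b_v(x)\), by \eqref{eq:rec}. In the root
block it holds with \(\alpha=1\), because \eqref{eq:g} gives
\[
\langle\nu,y\rangle=-\frac1\Lambda\sum_i\langle a_{i,1},h_{i,1}\rangle
=\frac{\rho_0-\mu}\Lambda.
\]
Thus \(G_\mu(u+\ii y)=B_\mu(u-\ii y)=u+\ii y\). As
\(\langle\mathbf e,u+\ii y\rangle=1\), the Cauchy--Schwarz inequality yields the
first part of \eqref{eq:s}.

\emph{The eigenphase.} If \(\delta=0\), then \(\Pr(\Phi=0)=s\) and \eqref{eq:X} is
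immediate. Suppose that \(\delta\ne0\). Let \(\xi\) be \(1/s\) times the projection
of \(\mathbf e\) on the fixed space of \(G_\mu\), so that
\(\langle\mathbf e,\xi\rangle=1\) and \(\|\xi\|^2=1/s\). Write \(\xi=u'+\ii y'\) and
\(O\xi=u'-\ii y'\). Then \(B_\mu(u'-\ii y')=u'+\ii y'\) and
\(\langle\mathbf e,u'\rangle=1\). Hence \((u',y')\) satisfies the right-hand side
of \eqref{eq:block} in every block of \(B_\mu\), with \(\alpha=1\) in the root
block. Replacing \(\mu\) by \(\rho\) adds \(\delta\) to the root value of
\(\kappa\), and so \((u',y'+\delta\mathbf e)\) satisfies the corresponding
conditions for \(B_\rho\). Therefore
\begin{equation}\label{eq:transduction}
G_\rho(\xi-\ii\delta\mathbf e)=\xi+\ii\delta\mathbf e.
\end{equation}
With \(\psi=\xi-\ii\delta\mathbf e\), this reads
\((G_\rho-I)\psi=2\ii\delta\mathbf e\). The spectral measure of \(\mathbf e\) thus
has density \(\sin^2(\phi/2)/\delta^2\) with respect to that of \(\psi\). It follows
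that \(\Phi\ne0\) a.s., that
\[
E(X^2)+\delta^2=E\Big(\frac{\delta^2}{\sin^2(\Phi/2)}\Big)\le\|\psi\|^2
=\frac1s+\delta^2,
\]
and that
\[
1-\ii\delta=\langle\mathbf e,\psi\rangle
=E\Big(\frac{2\ii\delta}{e^{\ii\Phi}-1}\Big)=E(X)-\ii\delta.\qedhere
\]
\end{proof}

Proposition~\ref{pr:phase} is the optimal phase estimation procedure of
\citet{LP}, applied to positive and negative powers.

\begin{proposition}\label{pr:phase}
Let \(\Phi\) be the eigenphase under \(G_\rho\) of a given state. With \(n\ge1\)
queries, one can sample \(\hat\Phi\in(-\pi,\pi]\) distributed as \(\Phi+\zeta\)
modulo \(2\pi\), where \(\zeta\in(-\pi,\pi]\) is independent of \(\Phi\) and
\(\|\sin(\zeta/2)\|\le\pi/(4n)\).
\end{proposition}

\begin{proof}
Prepare a control register in the state \(\sum_{|k|\le n}\beta_k|k\rangle\), where
\(\beta_k=(n+1)^{-1/2}\cos(\pi k/(2n+2))\), and apply \(G_\rho^k\). Since
\(G_\rho^{-1}=OB_\rho^{-1}\), this takes \(n\) queries: in round \(j\), apply
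\(B_\rho^{-1}\) if \(k\le-j\), then \(O\) if \(|k|\ge j\), then \(B_\rho\) if
\(k\ge j\). Measure the control register in a Fourier basis with a uniformly
random offset. The outcome has the stated form, where \(\zeta\) has density
\(|\sum_k\beta_ke^{\ii k\zeta}|^2/(2\pi)\). Thus
\(E(\cos\zeta)=\sum_k\beta_k\beta_{k+1}=\cos(\pi/(2n+2))\), and so
\(\|\sin(\zeta/2)\|=\sin(\pi/(4n+4))\).
\end{proof}

\subsection*{Proof of part (i)}
Take \(\Lambda=10^4K\), and suppose that a guess \(\rho\) with
\(|\mu-\rho|\le d\le K\) is available. By \eqref{eq:s} and \eqref{eq:X},
\(\var(X)\le4\cdot10^{-4}\), and so \(|X-1|\le1/10\) with probability at least
\(0.96\). On this event \(\Phi/2=\arctan(\delta/X)\) is within \(|\delta|/8\) of
\(\delta\), because \(|\delta|\le10^{-4}\). Apply Proposition~\ref{pr:phase} to
\(\mathbf e\) with \(n=\lceil50\Lambda/d\rceil\). As
\(|\zeta|\le\pi|\sin(\zeta/2)|\), we have \(\|\Lambda\zeta/2\|\le d/40\), and so
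\(|\Lambda\zeta/2|\le d/8\) with probability at least \(0.96\). Hence
\(\Lambda\hat\Phi/2\) is within \(d/2\) of \(\mu-\rho\) with probability at least
\(0.9\), at a cost of \(O(K/d)\) queries.

Fix \(J\ge0\), set \(d_j=2^{-j}K\), and start from \(\rho_0\). At stage
\(j=0,\dots,J-1\), repeat this procedure with \(\rho=\rho_j\) and \(d=d_j\), take
the median of the results, clip it to \([-d_j,d_j]\), and add it to \(\rho_j\) to
obtain \(\rho_{j+1}\). By Hoeffding's inequality, \(O(J-j)\) repetitions ensure
that, if \(|\mu-\rho_j|\le d_j\), then \(|\mu-\rho_{j+1}|\le d_{j+1}\) except with
probability \(32^{j-J}\). If the first failure occurs at stage \(j\), then
\(|\mu-\rho_J|\le3d_j\), thanks to the clipping. Consequently,
\[
E(|\mu-\rho_J|^4)\le d_J^4+\sum_{j<J}32^{j-J}(3d_j)^4\le82\,d_J^4.
\]
The number of queries is \(O(\sum_{j<J}2^j(J-j))=O(2^J)\), and is zero if \(J=0\).
Taking the largest \(J\) allowed by the budget proves (i).\qed

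\subsection*{Proof of part (ii)}
Fix \(\eta\in(0,1/4)\), and set \(\Lambda=\eta K\), \(M=K/\eta^3\),
\(k=\lfloor T^{1/3}\rfloor\) and \(n=\lfloor(1-2\eta)T\rfloor\). Enumerate as
\(\omega_1,\omega_2,\dots\) the tunings obtained from \(\omega\) by giving rational
values to finitely many weights and centers. For a program in \(\mathcal P\), each
\(\Gamma_{\omega_j}\) is finite and \(\inf_j\Gamma_{\omega_j}=\Gamma\). The
estimator has four stages, whose total cost is at most \(T\) when \(T\) is large.
\begin{enumerate}
\item Obtain a guess \(\rho\) from part (i) with budget \(\lceil\eta T\rceil\).
\item Spend \(\lfloor\sqrt T\rfloor\) queries on successive ordinary runs. Let
\(\hat\Gamma\) and \(\hat\Gamma_j\) be the values of \(\Gamma\) and
\(\Gamma_{\omega_j}\) for the empirical distribution of the completed runs. Select
the first \(\omega_j\) with \(\hat\Gamma_j\le\hat\Gamma+\eta K\), or \(\omega_1\) if
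no run is completed. Build \(G_\rho\) from the selected tuning.
\item Repeat the following trial \(k\) times. Prepare
\(k^{-1/2}\sum_{l=0}^{k-1}|l\rangle\otimes G_\rho^l\mathbf e\), and measure whether
the first register is in the uniform superposition. Let \(\hat s\) be the fraction
of successes. If \(\hat s=0\), output \(\rho\).
\item Apply Proposition~\ref{pr:phase} with \(n\) queries to the state left by the
first successful trial. Clip \(\Lambda\hat\Phi/(2\hat s)\) to \([-M/T,M/T]\), add
\(\rho\), and output the result.
\end{enumerate}
Fix a program in \(\mathcal P\) and let \(T\) go to infinity.

\emph{The tuning.} The number of completed runs goes to infinity a.s. By the
strong law of large numbers, \(\hat\Gamma_j\to\Gamma_{\omega_j}\) for each \(j\),
and each term of \(\hat\Gamma\) converges to the corresponding term of \(\Gamma\).
Fatou's lemma and the inequalities \(\hat\Gamma\le\hat\Gamma_j\) then give
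\(\hat\Gamma\to\Gamma\). Choose \(j_0\) with
\(\Gamma_{\omega_{j_0}}<\Gamma+\eta K\). With probability tending to \(1\), the
selected tuning belongs to the finite set
\[
\mathcal F=\{\omega_j:j\le j_0,\ \Gamma_{\omega_j}\le\Gamma+2\eta K\}.
\]

\emph{The filter.} Let \(x_T=T(\mu-\rho)\). Condition on the first two stages, and
assume that the selected tuning is in \(\mathcal F\) and that \(|x_T|\le M\). The
limits below are uniform under these conditions. Note that \(k\delta\to0\), and
that \(G_\mu\) and \(s\) depend on the tuning but not on \(T\) or \(\rho\). Let
\(f(\phi)=|k^{-1}\sum_{l<k}e^{\ii l\phi}|^2\). A trial succeeds with probability
\[
s_T=E(f(\Phi))=\Big\|\frac1k\sum_{l<k}G_\rho^l\mathbf e\Big\|^2.
\]
By \eqref{eq:s}, replacing \(G_\rho\) by \(G_\mu\) moves this vector by at most
\(2k|\delta|\). The mean ergodic theorem therefore gives \(s_T\to s\), and so
\(\hat s\to s\) in probability.

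Since \(0\le1-f(\phi)\le k|\phi|\) and \(|\cot(\phi/2)|\le2/|\phi|\), we have
\(|X(1-f(\Phi))|\le2k|\delta|\). Thus \(E(Xf(\Phi))\to1\), by \eqref{eq:X}. The
eigenphase of the state left by a successful trial has density \(f/s_T\) with
respect to the law of \(\Phi\). Under this new law, the mean of \((X-1/s)^2\) is
\[
\frac1{s_T}E\big(f(\Phi)(X-1/s)^2\big)\le
\frac1{s_T}\Big(\frac1s-\frac2sE(Xf(\Phi))+\frac{s_T}{s^2}\Big),
\]
which goes to \(0\). By the last part of \eqref{eq:X}, the filtered eigenphase
satisfies \(T\Lambda\Phi/2=sx_T+o_P(1)\).

\emph{The error.} As \(T\zeta\) is bounded in \(L^2\), it follows that
\[
\frac{T\Lambda\hat\Phi}{2\hat s}=x_T+W_T+o_P(1),\qquad\text{where }
W_T=\frac{T\Lambda}s\sin(\zeta/2).
\]
By Proposition~\ref{pr:phase}, \eqref{eq:s} and the definition of \(\mathcal F\),
\[
\|W_T\|\le\frac{\pi T}n\cdot\frac\Lambda{4s}\le\frac{\pi T}n(\Gamma+3\eta K).
\]
When \(|x_T|\le M\), clipping cannot increase the error, and
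\(T|\hat\mu_T-\mu|\le2M\) whatever happens in the last three stages. The
\(o_P(1)\) term and the events of vanishing probability therefore contribute
\(o(1)\) in \(L^2\). When \(|x_T|>M\), we have
\(T|\hat\mu_T-\mu|\le2|x_T|\le2x_T^2/M\), and \(\|x_T\|_4\le CK/\eta\) by part (i).
Altogether,
\[
\limsup_{T\to\infty}T\|\hat\mu_T-\mu\|\le
\frac{\pi(\Gamma+3\eta K)}{1-2\eta}+2C^2\eta K.
\]
Since \(\Gamma\le K\), this is at most \(\pi\Gamma+\epsilon\) for an \(\eta\) that
depends only on \(\epsilon/K\).\qed

\section{Proof of Theorem~\ref{th:lower}}
The two propositions in this appendix apply to programs and to multilevel
instances alike. By deferring measurements, an estimator with budget \(T\) can be
written as \(T\) queries interleaved with fixed unitary operators, followed by the
measurement of a fixed self-adjoint observable. Changing the query operator by
\(\epsilon\) in norm moves the final state by at most \(T\epsilon\). It thus moves
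the law of the output by at most \(T\epsilon\) in total variation. This is the
hybrid argument of \citet{BBBV}.

\begin{proposition}\label{pr:two}
Suppose that two programs with a common description have means \(\mu_0,\mu_1\) and
query operators \(O_0,O_1\) with \(\|O_0-O_1\|\le1/(2T)\). Then every estimator
with budget \(T\) has error at least \(|\mu_0-\mu_1|/3\) on one of them.
\end{proposition}

\begin{proof}
The two output laws have a common part of mass at least \(1/2\), and
\((x-\mu_0)^2+(x-\mu_1)^2\ge(\mu_0-\mu_1)^2/2\) for all real \(x\). The two mean
square errors therefore add up to at least \((\mu_0-\mu_1)^2/4\).
\end{proof}

\begin{proposition}\label{pr:local}
Consider programs with a common description, indexed by \(\lambda\) in a bounded
open interval \(\mathcal I\). Suppose that their query operators \(O_\lambda\) are
differentiable in norm with \(\|O'_\lambda\|\le L/2\), and that their means
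\(\mu(\lambda)\) are differentiable with \(\mu'(\lambda)\ge D>0\). Then, for every
sequence of estimators with budgets \(T=1,2,\dots\),
\[
\sup_{\lambda\in\mathcal I}\limsup_{T\to\infty}T\|\hat\mu_T-\mu(\lambda)\|
\ge\frac{\pi D}L.
\]
\end{proposition}

\begin{proof}
Fix \(\ell>L\) and an integer \(j\ge1\), and set \(h=\ell/j\). Let \(\varphi\) be a
unit vector of \(L^2(\mathbb R)\) whose Fourier transform is supported in
\([-(\ell-L)/2,(\ell-L)/2]\). Define the truncated risk
\[
R_T(\lambda)=E_\lambda\big(\min(T^2(\hat\mu_T-\mu(\lambda))^2,\,4D^2/h^2)\big)
\]
for \(\lambda\in\mathcal I\), and let \(R_T=0\) outside \(\mathcal I\).

Fix \(\lambda\in\mathcal I\). The operator \(Q=O'_\lambda O_\lambda^{-1}\) is
skew-adjoint, with \(\|Q\|\le L/2\). Let \(\Psi(x)\) be the final state of the
estimator when its query operator is replaced by \(e^{xQ/T}O_\lambda\), and let
\(\tilde E_x\) be the corresponding expectation. The function \(\Psi\) is entire,
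has unit norm on \(\mathbb R\), and satisfies
\(\|\Psi(x)\|\le e^{L|\mathrm{Im}\,x|/2}\). By the Paley--Wiener theorem, the
vector-valued function \(F=\varphi\Psi\), which has unit \(L^2\) norm, has a Fourier
transform supported in \([-\ell/2,\ell/2]\). Cutting this interval into \(j\)
consecutive pieces of length \(h\) gives an orthogonal decomposition
\(F=F_1+\dots+F_j\).

Let \(A\) be the observable \(T(\hat\mu_T-\mu(\lambda))/\mu'(\lambda)\). The map
\(F(x)\mapsto e^{\ii h(A-x)}F(x)\) is unitary and translates Fourier supports by
\(h\). Hence
\[
\int|\varphi(x)|^2\tilde E_x(\cos(h(A-x)))\,dx
\le\sum_{l=1}^{j-1}\|F_l\|\|F_{l+1}\|\le\cos\frac\pi{j+1},
\]
because the largest eigenvalue of a path with \(j\) vertices is
\(2\cos(\pi/(j+1))\). As \(2(1-\cos(hy))/h^2\le\min(y^2,4/h^2)\), this gives
\[
\int|\varphi(x)|^2\tilde E_x\big(\min((A-x)^2,4/h^2)\big)\,dx\ge b,
\qquad\text{where }b=\frac{2j^2}{\ell^2}\Big(1-\cos\frac\pi{j+1}\Big).
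\]

For fixed \(x\), we have \(\|O_{\lambda+x/T}-e^{xQ/T}O_\lambda\|=o(1/T)\) and
\(T(\mu(\lambda+x/T)-\mu(\lambda))\to\mu'(\lambda)x\). The truncated loss is bounded
and Lipschitz, and \(\mu'(\lambda)\ge D\). The hybrid argument and dominated
convergence thus show that
\[
\liminf_{T\to\infty}\int|\varphi(x)|^2R_T(\lambda+x/T)\,dx\ge D^2b.
\]
Integrate over \(\lambda\in\mathcal I\). Fatou's lemma and Tonelli's theorem give
\(\liminf_T\int_{\mathcal I}R_T\ge|\mathcal I|D^2b\). Since \(R_T\) is uniformly
bounded, the reverse Fatou lemma gives
\(\int_{\mathcal I}\limsup_TR_T\ge|\mathcal I|D^2b\). The supremum in the statement
is therefore at least \(D\sqrt b\). Finally, \(b\to\pi^2/L^2\) as \(j\to\infty\) and
\(\ell\to L\).
\end{proof}

To prove Theorem~\ref{th:lower}, let \(\XX\) consist of \(0\) and of the atoms
\(x=(i,t,z)\) of the given distribution, and view each \(S_v\) as a set of atoms. The
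halting set \(F_{i,t}\) consists of the atoms \((i,t,z)\), with output \(z\). Let
\(U_{i,1}\) be a unitary operator that maps \(|0\rangle\) to
\(\sum_x\sqrt{\Pr(x\mid N=i)}\,|x\rangle\) when \(\Pr(N=i)>0\), and let all other
steps be the identity. This defines \(P_0\).

Let \(\XX_0\) be a finite set of atoms, and let \(S_v^0=S_v\cap\XX_0\). By Fatou's
lemma, \(\XX_0\) can be chosen so that
\[
\sum_v\Pr(S_v^0)\,\std(Z\mid S_v^0)>D.
\]
Only finitely many terms are positive. For each of them, define the orthogonal
vectors
\[
b_v^0=\sum_{x\in S_v^0}\sqrt{\Pr(x)}\,|x\rangle,\qquad
y_v=(z-E(Z\mid S_v^0))\,b_v^0,
\]
where \(z\) is multiplication by the output, and set
\[
Q_v=\frac{|y_v\rangle\langle b_v^0|-|b_v^0\rangle\langle y_v|}
{2\|y_v\|\|b_v^0\|}.
\]
Let \(Q_v=0\) for the other steps. The program \(P_\lambda\) has steps
\(e^{\lambda Q_v}U_v\), so that \(\|O'_\lambda\|\le1/2\).

The operator \(e^{\lambda Q_v}\) acts only on atoms in \(S_v^0\), none of which halts
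before step \(v\). Hence \(P_\lambda\) halts a.s., and the masses of the atoms with
input \(i\) are the squared coordinates of
\(\cdots e^{\lambda Q_{i,2}}e^{\lambda Q_{i,1}}b_i\), where
\(b_i=\sum_{x\in S_{i,1}}\sqrt{\Pr(x)}\,|x\rangle\). These masses are smooth in
\(\lambda\), and are constant outside \(\XX_0\). Differentiating gives
\[
\mu'(0)=2\sum_{v=(i,t)}\langle zb_i,Q_vb_i\rangle=\sum_v\|b_v^0\|\|y_v\|
=\sum_v\Pr(S_v^0)\,\std(Z\mid S_v^0)>D.
\]
Proposition~\ref{pr:local}, applied with \(L=1\) on a small interval around \(0\),
completes the proof.\qed

\section{Proof of Corollary~\ref{co:moments}}
(i) Here \(1\le r<2\). Take \(c_{i,t}=0\) and \(w_{i,t}=\kappa t^{r-1}\). We have
\(\sum_{t\le\tau}t^{r-1}\le\tau^r\) and
\(\sum_{t\le\tau}t^{1-r}\le\tau^{2-r}/(2-r)\). Since \(2/p+(2-r)/r=1\), H\"older's
inequality gives \(E(Z^2\tau^{2-r})\le a^2b^{2-r}\). Thus
\[
\Gamma_\omega\le\frac12\Big(\kappa b^r+\frac{a^2b^{2-r}}{\kappa(2-r)}\Big),
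\]
which equals \(ab/\sqrt{2-r}\) for the best \(\kappa\). Apply
Theorem~\ref{th:upper}(i).

(ii) Let \(N=1\) with probability \((4T)^{-r}\), and \(N=0\) otherwise. On input
\(0\), both programs halt after one step with output \(0\). On input \(1\), they act
on a qubit for \(4T\) steps, and output \((4T)^{r/p}\) or \(-(4T)^{r/p}\) according
to its final value. Each of these steps is the identity in the first program, and
the rotation of angle \(\pi/(8T)\) in the second. Then \(\|Z\|_p\le1\),
\(E(\tau^r)\le2\), the means are \(\pm(4T)^{-r(1-1/p)}\), and the query operators
differ by at most \(\pi/(8T)\). Apply Proposition~\ref{pr:two}.\qed

\section{Proof of Theorem~\ref{th:hull}}\label{app:hull}
\emph{Upper bound.} Assume that \(H<\infty\). The following properties of the hull
are shown in the proof of Theorem~3.1 of \citet{Kahale}, using only that \(\gamma\)
is positive with limit \(0\) and that \(\vartheta_i\to\infty\). The sequence
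\(\gamma'\) is positive and strictly decreasing, \(\gamma'_0=\gamma_0\), the sequence
\(q^*\) is positive and nonincreasing with limit \(0\), and \(\gamma'_i=\gamma_i\)
whenever \(q^*_i<q^*_{i-1}\). Writing
\(\gamma'_i=\sum_{j\ge i}(\gamma'_j-\gamma'_{j+1})\) and exchanging sums, we obtain
\begin{equation}\label{eq:qstar}
\begin{split}
\sum_{i\ge0}q^*_i(\vartheta_{i+1}-\vartheta_i)&=H/\sqrt{|\theta_0|},\\
\gamma_0+\sum_{i\ge1}\Big(\frac1{q^*_i}-\frac1{q^*_{i-1}}\Big)\gamma_i
&=\sum_{i\ge0}\frac{\gamma'_i-\gamma'_{i+1}}{q^*_i}=H\sqrt{|\theta_0|}.
\end{split}
\end{equation}
Take \(q=q^*\) and \(\kappa=\sqrt{|\theta_0|}\). By \eqref{eq:class},
\eqref{eq:Kahale} and \eqref{eq:known}, the coupled sum estimator has mean \(E(Y)\)
and satisfies \(\Gamma\le\Gamma_\omega\le H\) on every instance.
Theorem~\ref{th:upper}(ii) with \(K=H\) gives the upper bound.

\emph{Lower bound.} Fix \(m\ge0\). For \(0\le j\le m\), set
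\[
\sigma_j=\sqrt{\gamma'_j-\gamma'_{j+1}},\qquad
\alpha_j=\sqrt{\vartheta_{j+1}-\vartheta_j}.
\]
Let \(\varepsilon_0,\dots,\varepsilon_m\) be independent signs with
\(E(\varepsilon_j)=\sin(\alpha_j\lambda)\). Define
\(Y_i=\sum_{j\le i\wedge m}\sigma_j\varepsilon_j\) and \(Y=Y_m\), so that
\begin{equation}\label{eq:mean}
\mu(\lambda)=\sum_{j=0}^m\sigma_j\sin(\alpha_j\lambda).
\end{equation}
The signs that determine \((Y_0,\dots,Y_i)\) are obtained by measuring the real unit
vector
\[
\psi_i(\lambda)=\bigotimes_{j\le i\wedge m}
\Big(\cos\big(\tfrac\pi4-\tfrac{\alpha_j\lambda}2\big)|{+1}\rangle
+\sin\big(\tfrac\pi4-\tfrac{\alpha_j\lambda}2\big)|{-1}\rangle\Big).
\]
The derivative of each factor is orthogonal to that factor. Hence
\begin{equation}\label{eq:speed}
\|\psi_i'(\lambda)\|=\frac12\Big(\sum_{j\le i\wedge m}\alpha_j^2\Big)^{1/2}
\le\frac{t_{i+1}}2.
\end{equation}
This is where the squared costs enter the lower bound.

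For \(|\lambda|\le\vartheta_{m+1}^{-1/2}\), let \(y_i(\lambda)\) be the vector
orthogonal to \(\psi_i(0)\) that points along the shortest arc from \(\psi_i(0)\) to
\(\psi_i(\lambda)\), and whose norm is the length of this arc. It is a smooth
function of \(\lambda\), with \(y_i(0)=0\) and \(y_i'(0)=\psi_i'(0)\). The operator
\[
Q_i(\lambda)=|y_i(\lambda)\rangle\langle\psi_i(0)|
-|\psi_i(0)\rangle\langle y_i(\lambda)|
\]
satisfies \(e^{Q_i(\lambda)}\psi_i(0)=\psi_i(\lambda)\). By \eqref{eq:speed},
\begin{equation}\label{eq:Q}
\|Q_i(\lambda)\|\le|\lambda|t_{i+1}/2,\qquad\|Q_i'(0)\|\le t_{i+1}/2.
\end{equation}
Let each of the \(t_{i+1}\) steps of level \(i\) be \(e^{Q_i(\lambda)/t_{i+1}}\),
except that the first step begins with a fixed unitary operator that maps
\(|0\rangle\) to \(\psi_i(0)\). The read-out maps do not depend on \(\lambda\). As
\(Q_i=Q_m\) for \(i\ge m\), the query operator is continuously differentiable in
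norm, and \(\|O'_0\|\le1/2\) by \eqref{eq:Q}.

At \(\lambda=0\), we have \(\|Y_{i-1}-Y\|^2=\gamma'_i-\gamma'_{m+1}<\gamma_i\) for
\(i\le m\), while \(Y_{i-1}=Y\) for \(i>m\). Thus \eqref{eq:class} holds for small
\(\lambda\). By continuity, Proposition~\ref{pr:local} applies on a small interval
around \(0\), for any \(L>1\) and any positive \(D<\mu'(0)\). By \eqref{eq:mean},
\(\mu'(0)=\sum_{j\le m}\sigma_j\alpha_j\), which goes to \(H\) as \(m\) goes to
infinity.\qed

\section{Proof of Theorem~\ref{th:truncated}}
The notation is that of \S\ref{se:truncated}. The slopes
\(\theta_0\le\dots\le\theta_m\) are negative. The identities \eqref{eq:qstar} hold
with \(H_T\) in place of \(H\) and with sums over \(i\le m\), by the same
calculation.

\emph{Upper bound.} The point \((t_k^2,\gamma_k)\) is a vertex of the hull, and the
hull is linear from there to \((T^2,0)\). Thus \(\gamma_k=|\theta_m|(T^2-t_k^2)\),
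and
\[
H_T=\sum_{i=0}^m\sqrt{|\theta_i|}\,(\vartheta_{i+1}-\vartheta_i)
\ge\sqrt{|\theta_m|}\,T^2\ge T\sqrt{\gamma_k}.
\]
Hence \(|E(Y_{k-1})-E(Y)|\le H_T/T\), which settles the case \(k=0\).

Suppose that \(k\ge1\). If \(i=0\), or if \(0<i<k\) and \(q^*_i<q^*_{i-1}\), then
\(\gamma_i=\gamma'_i\ge\gamma'_k=\gamma_k\), and so
\(\|Y_{i-1}-Y_{k-1}\|^2\le4\gamma_i\). By \eqref{eq:Kahale} and \eqref{eq:qstar},
the truncated coupled sum estimator has mean \(E(Y_{k-1})\), second moment at most
\(4H_T\sqrt{|\theta_0|}\), and \(E(\tau^2)\le H_T/\sqrt{|\theta_0|}\). With
\(\kappa=2\sqrt{|\theta_0|}\), \eqref{eq:known} gives \(\Gamma_\omega\le2H_T\). By
Theorem~\ref{th:upper}(i), the total error is at most \((2C+1)H_T/T\).

\emph{Lower bound.} Use the construction of Appendix~\ref{app:hull} with
\(\sigma_j^2=(\gamma'_j-\gamma'_{j+1})/2\) and
\(\alpha_j^2=\vartheta_{j+1}-\vartheta_j\), for the two values \(\lambda=0\) and
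\(\lambda=1/(2T)\). The bounds \eqref{eq:speed} and \eqref{eq:Q} remain valid,
because \(T\le t_{m+1}\). Since \(\sum_j\alpha_j^2=T^2\), the Cauchy--Schwarz
inequality gives, for \(i\le m\),
\[
\|Y_{i-1}-Y\|^2\le\sum_{j=i}^m\sigma_j^2
+\Big(\lambda\sum_{j=i}^m\sigma_j\alpha_j\Big)^2
\le\frac{\gamma'_i}2(1+\lambda^2T^2)\le\gamma_i.
\]
Both instances therefore satisfy \eqref{eq:class}. By \eqref{eq:Q}, their query
operators differ by at most \(1/(4T)\). By \eqref{eq:mean} and the inequality
\(\sin x\ge2x/\pi\) on \([0,1/2]\), their means differ by at least
\(H_T/(\sqrt2\,\pi T)\ge H_T/(5T)\). Proposition~\ref{pr:two} yields the lower
bound.\qed

\end{document}
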